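# Discrete Dithered Desynchronization from a Random Start: How the Leftover Slots Set the Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Dithered Desynchronization (D³sync) divides a frame of $L$ slots among $N$ nodes as evenly as possible. We ask how long this takes from uniformly random counters, and which frame lengths make it fast. Let $d$ be the distance from $L$ to the nearest multiple of $N$, and let $z=(L/(d+1))^2$. Assume that the update parameter is fixed, that nodes know their adjacent counter differences exactly, that $L\ge 2N$, and that $N$ is large. We prove that the expected number of rounds has order $z^2\log^2(eN/z)$ for $z\le N$ and $N^2\log(ez/N)$ for $z\ge N$. With a bounded number of slots per node, this is $\Theta(N^2\log N)$ when $N$ divides $L$, but only $\Theta(\log^2N)$ when $L$ lies halfway between two multiples of $N$. When $L/N\to\infty$ and $Nd^2/L^2\to\infty$, we also show that the convergence time concentrates, and we find its leading constant.

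**Index Terms:** Desynchronization, decentralized scheduling, quantized consensus, coalescing random walks.

## I. Introduction

Desynchronization builds a Time Division Multiple Access (TDMA) schedule without a coordinator. In Desync [2], each node moves its firing time toward the midpoint of the two adjacent firings. Ashkiani and Scaglione [1] adapted this rule to a slotted frame by dithering each update. Their algorithm, D³sync, almost surely reaches a state in which the shares of any two nodes differ by at most one slot. They gave a worst-case bound of $O((L-N)^2N^3)$ rounds. In their model the counters start at random, but that case was examined only by simulation. For the unquantized algorithm, stochastic estimates from random phases appear in [3].

The counter differences of D³sync solve a quantized consensus problem on a ring. Bounds for such problems [4], [5] concern the worst initial state. Draief and Vojnović [6] showed how the voting margin enters the convergence time of binary consensus, but their bounds for the ring are at least quadratic in $N$ at every margin.

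Discrete load balancing studies the same kind of update. Sauerwald and Sun [7] reach a constant difference between the largest and smallest load, and Berenbrink et al. [8] reach a difference of three. On a ring, both time bounds have order at least $N^2\log N$ rounds. The closest average-case result is due to Cai and Sauerwald [9]. For independent, exponentially concentrated loads with standard deviation $\sigma$, they bound the difference after $t$ rounds by $O(\sigma t^{-1/4}\log^{3/2}N+\sqrt{\log N})$. These results do not reach the difference of at most one that D³sync requires.

Our aim is to find the convergence time from a random start, and in particular its dependence on the slots left over when $L$ is divided by $N$. We determine its order for all $L\ge2N$ and all large $N$. For example, lengthening the frame from $10N$ to $\lfloor 10.5N\rfloor$ slots reduces the expected time from $\Theta(N^2\log N)$ to $\Theta(\log^2N)$ rounds.

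The squared logarithm has a precedent in the work of Bramson and Lebowitz [10]. For two species of independent walkers on $\mathbb Z$ that annihilate each other, they showed that the minority density decays as $e^{-\Theta(\sqrt t)}$. We need estimates for dependent updates on a finite ring that are uniform in the margin, and we do not use their theorem. Our main tool is a comparison: in convex order, dithered averaging is dominated by a process in which neighboring values merge.

Section II fixes the model, and Section III develops the comparison. Section IV gives the convergence time, Section V applies it to the choice of frame length, and Section VI concludes. The longer proofs are in the appendices.

## II. The D³sync Algorithm with Random Initial Counters

As in [1], we assume that each node knows the exact counter differences with its two time-neighbors. Measured in slots, these differences are positive integers $q_1,\dots,q_N$ with sum $L$, placed on a ring. We number the vertices in the direction in which the active edge travels. Interaction $n$ acts on $(u,v)=(n,n+1)$ modulo $N$:

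$$
q_u'=\mathcal Q\big((1-\rho)q_u+\rho q_v\big),\qquad q_v'=q_u+q_v-q_u'. \tag{1}
$$

Here $\rho=(1-\alpha)/2$, and $\alpha\in(0,1)$ is the update parameter. The dithered quantizer $\mathcal Q(y)$ equals $\lfloor y\rfloor+1$ with probability $y-\lfloor y\rfloor$ and $\lfloor y\rfloor$ otherwise, with fresh randomness at each interaction. The law of (1) is symmetric in $u$ and $v$, so the orientation of the ring does not matter.

A *round* consists of $N$ interactions. Let $q(t)$ be the state after $t$ rounds and $\mathcal F_t$ the history up to that time. Write

$$
L=\ell N+r\quad(0\le r<N),\qquad \mu=L/N,\qquad d=\min\{r,N-r\},\qquad \theta=d/N.
$$

**Definition 1.** A *TDM state* has all its entries in $\{\ell,\ell+1\}$. The *convergence time* $T$ is the first $t$ for which $q(t)$ is a TDM state. In a *random start*, $q(0)$ is uniform among the positive integer vectors with sum $L$.

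The random start is the law of the differences between $N$ distinct uniformly chosen counters, listed from a fixed node. Remark 1 covers the convention in which they are listed from the first firing.

We call any $\mathbb Z^N$-valued process that obeys (1) a *trajectory*. Both

$$
x=q-\ell\mathbf 1\qquad\text{and}\qquad x=(\ell+1)\mathbf 1-q \tag{2}
$$

are trajectories with nonnegative sum, and $T$ is the first time at which both are nonnegative. Updated values lie between the old ones, so a nonnegative trajectory stays nonnegative.

Without quantization, interaction $n$ multiplies the state by $A_n=\mathrm{Id}-\rho(e_u-e_v)(e_u-e_v)^T$. One round of Desync is therefore the doubly stochastic matrix $P=A_N\cdots A_1$.

Throughout, $\alpha$ is fixed and $N\ge N_0(\alpha)$. The positive constants $c,C$ depend only on $\alpha$ and may change from line to line. We write $y^\pm=\max\{\pm y,0\}$, entrywise for vectors, and $\|\cdot\|$ for the Euclidean norm. We also put

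$$
x(I,t)=\sum_{i\in I}x_i(t),\qquad b(s)=\min\{\sqrt s,N\},\qquad D=\frac{2\rho}{1-\rho}.
$$

The results are expressed through

$$
\Phi(z)=\begin{cases}z^2\log^2(eN/z),&1\le z\le N,\\ N^2\log(ez/N),&z\ge N.\end{cases} \tag{3}
$$

This function is increasing, and $\Phi(Az)\le A^2\Phi(z)$ for $A\ge1$.

## III. Analysis of the Equivalent Consensus Problem

Consider a *merging process* with the same active edges. At each interaction, $(x_u,x_v)$ becomes $(0,x_u+x_v)$ with probability $\rho$, becomes $(x_u+x_v,0)$ with probability $\rho$, and otherwise stays unchanged. Let $I_i=I_i(s)$ be the set of vertices whose contents are at $i$ after $s$ rounds. These sets partition the ring, and we take them to be independent of the D³sync process.

**Lemma 1.** For every trajectory $x$ and every convex $F:\mathbb R^N\to\mathbb R$,

$$
\mathrm E\{F(x(t+s))\mid\mathcal F_t\}\le \mathrm E\{F(x(I_1,t),\dots,x(I_N,t))\mid\mathcal F_t\}.
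$$

*Proof.* We use the standard fact that $\mathcal Q(y)$ is the smallest integer variable with mean $y$ in convex order. Indeed, let $f$ be convex and let $\tilde f$ interpolate it linearly between integers. Every integer variable $Y$ with mean $y$ satisfies
$$\mathrm Ef(\mathcal Q(y))=\tilde f(y)\le \mathrm E\tilde f(Y)=\mathrm Ef(Y).$$

A merging step preserves $x_u+x_v$ and leaves at $u$ an integer with mean $(1-\rho)x_u+\rho x_v$. This proves the comparison for one interaction. A merging step is also a random linear map $R$, so $x\mapsto\mathrm EF(Rx)$ is again convex. We can therefore replace the interactions by merging steps one at a time, starting from the last. ∎

The merging process can be analyzed through the classical duality between the voter model and coalescing walks [11].

**Lemma 2.** Let $s\ge1$ and $\beta(s)=Cs^{-1/2}e^{-cs/N^2}$.

1) Each $I_i$ is an arc of the ring, $\Pr\{j\in I_i\}=P^s_{ij}$, and $\mathrm E|I_i|=1$. Moreover,
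$$\Pr\{0<|I_i|<N\}\le\beta(s),\qquad \Pr\{I_i\ne\emptyset\}\le C/b(s).$$
Consequently, $P^s_{ij}\le C/b(s)$ and $|P^s_{ij}-1/N|\le\beta(s)$.

2) For every $i$, $\sum_j(P^s_{ij}+P^s_{ji})\,\mathrm{dist}(i,j)^2\le Cs$.

3) If $s\to\infty$ and $s/N^2\to0$, then $\sum_j(P^s_{ij})^2\sim(4\pi Ds)^{-1/2}$, uniformly in $i$.

*Proof.* See Appendix A. ∎

The next lemma controls the dither. Its first inequality follows the quadratic potential argument of [7], [8].

**Lemma 3.** Let $x$ be a trajectory, $\zeta=x(t+s)-P^sx(t)$, and $\varphi\in\mathbb R^N$. Conditionally on $\mathcal F_t$, the vector $\zeta$ has mean zero, and

$$
\mathrm Ee^{\varphi\cdot\zeta}\le e^{C\|\varphi\|^2},\qquad
\mathrm{Var}(\varphi\cdot\zeta)\le\sum_i\varphi_i^2\,(P^s|x(t)|)_i .
$$

The first inequality also gives $\mathrm{Var}(\varphi\cdot\zeta)\le C\|\varphi\|^2$.

*Proof.* See Appendix B. ∎

We now apply the comparison to the negative entries, whose disappearance determines $T$.

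**Lemma 4.** Let $x$ be a trajectory, $y=x(t)^-$, and $s\ge1$.

1) $\mathrm E\{x(t+s)^-\mid\mathcal F_t\}\le P^sy$.

2) For an arc $I$, put $p_j=\sum_{i\in I}P^s_{ij}$. Then
$$\mathrm E\{(x(I,t+s)^-)^2\mid\mathcal F_t\}^{1/2}\le\sum_j\sqrt{p_j}\,y_j .$$
If $|I|\le2b(s)$, then $\sum_j\sqrt{p_j}\le C\sqrt{|I|\,b(s)}$.

3) For $\Gamma\in\mathcal F_t$ and an integer $1\le w\le N/2$,
$$\max_i\mathrm E\{x_i(t+s)^-;\Gamma\}\le\frac{Cw}{b(s)}\max_j\mathrm E\{y_j;\Gamma\}+\max_{w\le|I|<2w}\frac{\mathrm E\{x(I,t)^-;\Gamma\}}{|I|},$$
where the last maximum is over arcs.

*Proof.* All the functions involved are convex, so Lemma 1 applies. Statement 1) follows from $x(I_i,t)^-\le\sum_{j\in I_i}y_j$.

For 2), the negative part of the merged sum over $I$ is at most $\sum_jy_j\mathbf 1\{j\in\bigcup_{i\in I}I_i\}$. The $j$th indicator has mean $p_j$, so Minkowski's inequality gives the first bound. For the second, when $s\le N^2$, apply Cauchy–Schwarz with the weights $1+\mathrm{dist}(j,I)^2/s$. The weighted sum of the $p_j$ is at most $C|I|$ by Lemma 2, and the reciprocal weights sum to at most $C\sqrt s$. When $s>N^2$, use constant weights.

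For 3), condition on $I_i$. If $0<|I_i|<w$, bound the negative part vertex by vertex. This case has probability at most $C/b(s)$. If $|I_i|\ge w$, cut $I_i$ into arcs with lengths in $[w,2w)$, and use $\mathrm E|I_i|=1$. ∎

**Corollary 1.** Suppose $q(0)$ is deterministic and all entries of $P^{t_0}q(0)$ lie in $[\ell-1,\ell+2]$. Then both trajectories in (2) satisfy $\mathrm Ex_i(t)^-\le C$ for $t\ge t_0$, and

$$
\Pr\{T>t_0+s\}\le CN^2e^{-cs/N^2}.
$$

*Proof.* Since $P^tx(0)\ge-1$ for $t\ge t_0$, the first claim follows from Lemma 3. The sum of $x$ over an empty or full arc is nonnegative. Lemmas 1 and 2 thus give $\mathrm Ex_i(t_0+s)^-\le\beta(s)\,\mathrm E\|x(t_0)^-\|_1\le CN\beta(s)$. Sum over $i$ and over both trajectories, noting that a negative entry is at most $-1$. ∎

The last lemma of this section describes how fast Desync flattens a random vector. It will be applied both to the dither and to the initial state.

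**Lemma 5.** Let $0<\delta\le\sigma$ and $z=\sigma^2/\delta^2$. Let $\zeta$ be a random vector with zero sum such that

$$
\mathrm Ee^{a\cdot\zeta}\le Ce^{C\sigma^2\|a\|^2} \tag{4}
$$

whenever the entries of $a$ have one sign and $\|a\|_\infty\le c/\sigma$. Then $\Pr\{\|P^s\zeta\|_\infty>\delta\}\le f_z(s)$. The function $f_z\le1$ depends on $\zeta$ only through the constants in (4), and

$$
\sum_{s\ge0}\sqrt{f_z(s)}\le C\Phi(z).
$$

*Proof.* See Appendix C. ∎

## IV. Analysis of the Convergence Time

We first bound how far D³sync can lag behind the unquantized algorithm, from an arbitrary initial state.

**Theorem 1.** Let $N^{-3/4}\le\delta\le1/2$. Suppose $q(0)$ is deterministic and all entries of $P^{t_0}q(0)$ lie in $[\ell+\delta,\ell+1-\delta]$. Then

$$
\mathrm E(T-t_0)^+\le C\Phi(\delta^{-2}).
$$

*Proof.* See Appendix D. ∎

Thus, once Desync lies inside $[\ell,\ell+1]^N$ with a constant margin, D³sync needs only $O(\log^2N)$ further rounds in expectation.

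To treat the random start, we compare it with independent variables, in the manner of the Poisson approximation for balls and bins [12].

**Lemma 6.** Let $L\ge2N$, let $q(0)$ be a random start, and let $G_1,\dots,G_N$ be independent geometric variables on $\{1,2,\dots\}$ with mean $\mu$. If $F\ge0$ is nondecreasing in all coordinates, or nonincreasing in all coordinates, then $\mathrm EF(q(0))\le3\,\mathrm EF(G)$. In particular, $q(0)-\mu\mathbf 1$ satisfies (4) with $\sigma=\mu$.

*Proof.* Given its sum $S$, the vector $G$ is uniform among the positive integer vectors with that sum. These uniform laws increase stochastically with $S$, because adding a unit to coordinate $i$ with probability $G_i/S$ takes each to the next. For nondecreasing $F$, it follows that $\mathrm EF(G)\ge\Pr\{S\ge L\}\,\mathrm EF(q(0))$. For nonincreasing $F$, use $\Pr\{S\le L\}$ instead. By the Berry–Esseen theorem, both probabilities exceed $1/3$ for large $N$, uniformly in $\mu\ge2$.

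The last claim follows from the expansion

$$
\log\mathrm Ee^{h(G_1-\mu)}=\tfrac12h^2\mu(\mu-1)\big(1+O(|h|\mu)\big),\qquad |h|\le c/\mu. \tag{5}
$$

∎

The following is our main result.

**Theorem 2.** For $N\ge N_0(\alpha)$, $L\ge2N$ and a random start,

$$
c\,\Phi(z)\le\mathrm ET\le C\,\Phi(z),\qquad z=\Big(\frac{L}{d+1}\Big)^2 .
$$

*Proof.* For $0<\delta\le\mu$, let $t_0$ be the first $t$ with $\|P^tq(0)-\mu\mathbf 1\|_\infty\le\delta$. Lemmas 5 and 6 give $\mathrm Et_0\le C\Phi(\mu^2/\delta^2)$.

If $d\ge2N^{1/4}$, take $\delta=\theta/2$ and apply Theorem 1 conditionally on $q(0)$. Since $\mu/\theta=L/d$,
$$\mathrm ET\le C\Phi(4\mu^2/\theta^2)+C\Phi(4/\theta^2)\le C\Phi(z).$$

If $d<2N^{1/4}$, take $\delta=1$. Corollary 1 gives $\mathrm ET\le C\Phi(\mu^2)+CN^2\log N$. Here $z\ge c\mu^2N^{3/2}$, so both terms are at most $C\Phi(z)$.

The lower bound is proved in Appendix E. ∎

With many slots per node and $z=o(N)$, the convergence time concentrates.

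**Theorem 3.** Suppose that $N\to\infty$, $L/N\to\infty$ and $Nd^2/L^2\to\infty$. From a random start, $T/t_*\to1$ in probability, where

$$
t_*=\frac{1+\alpha}{2\pi(1-\alpha)}\Big(\frac Ld\Big)^4\log^2\!\Big(\frac{Nd^2}{L^2}\Big).
$$

*Proof.* See Appendix F. ∎

**Remark 1.** Suppose the differences are listed from the first firing. Then the difference $q_*$ that covers the firing line is size-biased, and the initial law has density $q_*/\mu$ with respect to the random start. Under the random start, $\mathrm E(q_*/\mu)^2\le2$ and $\Pr\{q_*\le h\mu\}\le h$. An event of probability $p$ therefore acquires a probability between $p^2/4$ and $\sqrt{2p}$. Lemma 5 sums square roots, and the lower bounds in Appendix E hold with probability bounded away from zero. Hence Theorems 2 and 3 also hold under this convention.

## V. Choice of the Frame Length

When $2\le L/N=O(1)$, Theorem 2 gives the following orders, where $a$ is a fixed exponent.

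| Distance $d$ from a multiple of $N$ | Expected number of rounds |
|---|---|
| $0\le d\le N^{a}$, with $a<1/2$ | $\Theta(N^2\log N)$ |
| $d=\Theta(\sqrt N)$ | $\Theta(N^2)$ |
| $d=\Theta(N^{a})$, with $1/2<a<1$ | $\Theta(N^{4-4a}\log^2N)$ |
| $d=\Theta(N)$ | $\Theta(\log^2N)$ |

The slow case is not simply a result of demanding equal shares when $N$ divides $L$. The first row also includes frames with $d>0$, whose TDM states tolerate a difference of one slot.

The quantity $z$ is a length along the ring. Initially, the total share of $w$ consecutive nodes fluctuates by about $\mu\sqrt w$, and a TDM state can accommodate a deviation of about $\theta w$. The two balance at $w\approx z$. When $z\ll N$, imbalances can be absorbed locally. When $z\gg N$, slots must travel across the whole ring.

Among frames with a given $\ell\ge2$, a remainder near $N/2$ is therefore optimal up to a constant factor. The gain has a limit: if $L\ge N^{3/2}$, then $\mathrm ET\ge cN^2$ for every remainder.

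## VI. Conclusion

For $L\ge2N$ and large $N$, we determined the order of the expected convergence time of D³sync from random counters. With a bounded number of slots per node, the remainder of $L$ modulo $N$ moves this time between $\log^2N$ and $N^2\log N$ rounds. We have not determined the leading constant outside the range of Theorem 3, nor treated nodes that only estimate their counter differences.

## Appendix A: Proof of Lemma 2

*Statement 1).* Define partial sums $h_j$, $j\in\mathbb Z$, by $h_j-h_{j-1}=x_{j\bmod N}$. A merging step on $(n,n+1)$ replaces $h_n$ by $h_{n-1}$ or by $h_{n+1}$, each with probability $\rho$. The same choice is made at all indices congruent to $n$.

Trace these choices backward in time. The final $h_i$ is the initial $h_{a_i}$, where $a_i$ is the endpoint of a backward walk from $i$. These walks preserve order, so $I_i=(a_{i-1},a_i]$ is an arc.

The distance $Y$ between the walks from $i-1$ and $i$ starts at $1$ and is absorbed at $0$ and $N$. Before absorption, an interaction moves at most one walk, and it does so symmetrically. Hence $Y$ is a time-changed simple random walk. In every round before absorption, it makes a step with conditional probability at least $2\rho$.

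The probability of remaining unabsorbed for $s$ rounds with fewer than $\rho s$ steps is therefore at most $e^{-cs}$. A simple random walk from $1$ stays in $(0,N)$ for $k$ steps with probability at most $Ck^{-1/2}e^{-ck/N^2}$. Together these give the bound $\beta(s)$.

Since $Y$ is a martingale, $\mathrm E|I_i|=1$ and $\Pr\{|I_i|=N\}\le1/N$. The mean of a merging step is $A_n$, so $\Pr\{j\in I_i\}=P^s_{ij}$. The entries of row $i$ thus differ from one another by at most $\beta(s)$, and their average is $1/N$.

*Statement 2).* Column $j$ of $P^s$ is the law of a token that starts at $j$ and crosses each active edge touching it with probability $\rho$. Call a maximal run of consecutive interactions touching the token a *passage*. A token starting at vertex $1$ first makes an incomplete passage of geometric length. Complete passages have independent displacements $X$, with

$$
\Pr\{X=-1\}=\rho,\qquad\Pr\{X=k\}=(1-\rho)^2\rho^k\quad(k\ge0).
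$$

This law has mean $0$ and variance $D$. If a passage begins at interaction $n$, the next begins at $n+N+X$. At most $2s+1$ passages therefore begin in $s$ rounds, and Doob's inequality gives the bound for columns. The matrix $P^T$ is a sweep in the opposite direction, so the bound also holds for rows.

*Statement 3).* Let $S_m$ be a sum of $m$ independent copies of $X$. For $i,j\in\{2,\dots,N\}$, choose $k\in\{-1,0,1\}$ with $|i-j+kN|=\mathrm{dist}(i,j)$. The first passage of a token from $j$ begins at interaction $j-1$. If $S_{s-k}=i-j+kN$, then after $s-k$ passages the token waits at $i$ until interaction $sN+i-1$. In particular, it is at $i$ at the end of round $s$. Thus

$$
P^s_{ij}\ge\Pr\{S_{s-k}=i-j+kN\}.
$$

Apply the local central limit theorem and recall that each row sums to one. It follows that every row $i\ne1$ is within $o(1)$, in $\ell^1$, of the Gaussian profile with center $i$ and variance $Ds$.

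For row $1$, write $P^s=P^mP^{s-m}$ with $m=\lceil\sqrt s\rceil$. By 1) and 2), row $1$ of $P^m$ puts mass $1-o(1)$ on vertices other than $1$ within distance $s^{1/3}$. The same approximation therefore holds for row $1$.

All entries of the rows and of the profiles are $O(s^{-1/2})$. Their squared Euclidean distance is thus $o(s^{-1/2})$. The squared norm of the profile is asymptotic to $(4\pi Ds)^{-1/2}$. ∎

## Appendix B: Proof of Lemma 3

Condition on $\mathcal F_t$, and number the subsequent interactions $n=1,\dots,sN$. Let $x^{(n)}$ be the state after interaction $n$, and put $\varphi^{(n)}=A_{n+1}\cdots A_{sN}\varphi$.

The sequence $\varphi^{(n)}\cdot x^{(n)}$ is a martingale whose total increment is $\varphi\cdot\zeta$. Its $n$th increment is $\eta_ng_n$, where $\eta_n$ is the rounding error and $g_n=\varphi^{(n)}_u-\varphi^{(n)}_v$. Given the past, $\eta_n$ is centered and lies in an interval of length one. Also,

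$$
\|\varphi^{(n)}\|^2-\|\varphi^{(n-1)}\|^2=2\rho(1-\rho)g_n^2 .
$$

Hence $\sum_ng_n^2\le C\|\varphi\|^2$, and Hoeffding's lemma proves the first inequality.

For the second, the amount transferred in an interaction is $\mathcal Q(\rho|x_u-x_v|)$. A binomial variable with parameters $|x_u-x_v|$ and $\rho$ has the same mean. By the convex minimality used in Lemma 1, the conditional variance of $\eta_n$ is at most $\rho(1-\rho)(|x_u|+|x_v|)$.

Since $\mathrm E|\mathcal Q(y)|=|y|$, we have $\mathrm E|x^{(n)}|\le y^{(n)}:=A_n\cdots A_1|x(t)|$. Put $V_n=\sum_i(\varphi_i^{(n)})^2y_i^{(n)}$. A direct calculation gives

$$
V_n-V_{n-1}=\rho(1-\rho)g_n^2\big(y_u^{(n-1)}+y_v^{(n-1)}\big)\ge\mathrm E(\eta_ng_n)^2 .
$$

Summing over $n$ bounds the variance by $V_{sN}$. ∎

## Appendix C: Proof of Lemma 5

For a random vector $y$, an integer $s'\ge1$ and $\lambda>0$, Jensen's inequality and the bound $P^{s'}_{ij}\le C/b(s')$ give

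$$
\Pr\{\|P^{s'}y\|_\infty>\delta\}\le\frac{Ce^{-\lambda\delta}}{b(s')}\sum_j\mathrm E\big(e^{\lambda y_j}+e^{-\lambda y_j}\big). \tag{6}
$$

For $2\le s\le N^2$, take $y=P^{\lfloor s/2\rfloor}\zeta$, $s'=\lceil s/2\rceil$ and $\lambda=c\delta\sqrt s/\sigma^2$. The rows of $P^{\lfloor s/2\rfloor}$ have maximum entry and squared norm at most $C/\sqrt s$. Since $\delta\le\sigma$, (4) applies and yields

$$
\Pr\{\|P^s\zeta\|_\infty>\delta\}\le \frac{CN}{\sqrt s}\,e^{-c\sqrt s/z}. \tag{7}
$$

For $s>N^2$ we have two bounds. First, $\|P^s\zeta\|_\infty$ is nonincreasing in $s$, so (7) bounds the probability by $Ce^{-cN/z}$. Second, $y=P^{\lfloor N^2/2\rfloor}\zeta$ has zero sum, and $\mathrm E\|y\|_1\le C\sigma\sqrt N$ by (4). Lemma 2 gives $\|P^s\zeta\|_\infty\le CN^{-1}e^{-cs/N^2}\|y\|_1$, so Markov's inequality bounds the probability by $C\sqrt{z/N}\,e^{-cs/N^2}$. Taking the geometric mean,

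$$
\Pr\{\|P^s\zeta\|_\infty>\delta\}\le C(z/N)^{1/4}e^{-cN/z}e^{-cs/N^2}. \tag{8}
$$

Define $f_z$ by (7) and (8), capped at one, with $f_z(0)=f_z(1)=1$.

Suppose $z\le N$. In $\sum_s\sqrt{f_z(s)}$, the terms with $\sqrt s\le Cz\log(eN/z)$ contribute $O(\Phi(z))$. The rest contribute at most $C\sum_se^{-c\sqrt s/z}+CN^2e^{-cN/z}\le Cz^2$. If $z>N$, the terms with $s\le CN^2\log(ez/N)$ contribute $O(\Phi(z))$, and the rest contribute $O(N^2)$. ∎

## Appendix D: Proof of Theorem 1

Let $x$ be either trajectory in (2). Then $P^tx(0)\ge\delta$ entrywise for all $t\ge t_0$, and Corollary 1 applies. In particular, $\sum_{s\ge N^3}\Pr\{T>t_0+s\}\le C$.

### Small margins: $\delta\le N^{-1/8}$

Fix an integer $s\ge\min\{\delta^{-4},N^2\}$. Put $b=b(s)$ and $w=\lceil bN^{-1/32}\rceil$. Then $\delta b\ge N^{1/8}$ and $\delta w\ge2$.

Suppose that $P^sx(t)\ge\delta/2$ entrywise, and condition on $\mathcal F_t$. For an arc with $w\le|I|<2w$, use the notation of Lemma 4 and set

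$$
Z=x(I,t+s),\qquad \nu=\mathrm EZ\ge\delta w/2\ge1,\qquad \nu'=\sum_jp_jy_j,\qquad W=\sum_j\sqrt{p_j}\,y_j\ge\nu'.
$$

Since $|x|=x+2x^-$, Lemma 3 gives $\mathrm{Var}\,Z\le\nu+2\nu'$. There are two cases.

- If $\nu'\le\nu$, then $\Pr\{Z<0\}\le3/\nu$ by Chebyshev's inequality. Cauchy–Schwarz and Lemma 4.2 give $\mathrm EZ^-\le W\sqrt{3/\nu}$.
- If $\nu'>\nu$, the inequality $Z^-\le(Z-\nu)^2/(4\nu)$ gives $\mathrm EZ^-\le\nu'/\nu\le W/\sqrt\nu$.

In both cases,

$$
\mathrm E\{x(I,t+s)^-\mid\mathcal F_t\}\le\frac{C}{\sqrt{\delta w}}\sum_j\sqrt{p_j}\,y_j . \tag{9}
$$

Let $t_k=t_0+2ks$. Let $\Gamma_k$ be the event that $P^sx(t_j)\ge\delta/2$ for all $j<k$, and put $m_k=\max_i\mathrm E\{x_i(t_k)^-;\Gamma_k\}$.

Apply Lemma 4.3 at time $t_k+s$ with the event $\Gamma_{k+1}$. Bound its first term by Lemma 4.1, and its second by (9) and Lemma 4.2. This gives

$$
m_{k+1}\le C\Big(\frac wb+\frac{\sqrt{b/\delta}}{w}\Big)m_k\le CN^{-1/32}m_k .
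$$

Since $m_0\le C$, we obtain $m_{400}\le CN^{-12}$.

By Lemma 3, each vector $x(t_j)-P^{t_j}x(0)$ satisfies (4) with $\sigma=1$. Lemma 5 thus gives $\Pr\{\Gamma_{400}^c\}\le400f_{4/\delta^2}(s)$. Considering both trajectories,

$$
\Pr\{T>t_0+800s\}\le Cf_{4/\delta^2}(s)+CN^{-11}.
$$

Sum over the admissible $s\le N^3$. The smaller values of $s$ contribute at most $C\min\{\delta^{-4},N^2\}\le C\Phi(\delta^{-2})$. This proves the theorem in this case.

### Large margins: $\delta>N^{-1/8}$

Here we separate the dither according to its age. An arc can have a negative sum only if the dither of some age is atypical and a negative entry was present before that dither acted. We turn this observation into a renewal inequality.

Let $A$ be a large constant, and put

$$
w=\lceil A/\delta^2\rceil,\qquad\kappa=\lceil\log_2\log N\rceil,\qquad s_k=4^kw^2\quad(0\le k\le\kappa),\qquad\gamma=2^{-\kappa}w^{-2}.
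$$

For large $N$ we have $s_\kappa\le N^2$. Let $m(t)=\max_i\mathrm Ex_i(t)^-$.

Fix $t\ge t_0+s_\kappa$ and an arc with $w\le|I|<2w$. Set $s_{-1}=0$ and $s_{\kappa+1}=t$. Then

$$
x(I,t)=\mathbf 1_I^TP^tx(0)+\sum_{k=0}^{\kappa+1}Z_k,\qquad
Z_k=\mathbf 1_I^T\big(P^{s_{k-1}}x(t-s_{k-1})-P^{s_k}x(t-s_k)\big).
$$

Lemma 2 gives $\|\mathbf 1_I^TP^{s_{k-1}}\|^2\le C|I|^2/(2^kw)$. By Lemma 3, for $h>0$,

$$
\Pr\{Z_k<-h|I|\mid\mathcal F_{t-s_k}\}\le e^{-ch^22^kw}. \tag{10}
$$

Choose $\delta_{\kappa+1}=\delta/2$ and

$$
\delta_k=\frac{\delta}{30}\big(2^{-k/4}+2^{-(\kappa-k)/4}\big)\qquad(0\le k\le\kappa).
$$

These thresholds sum to at most $\delta$. Hence $x(I,t)<0$ implies at least one of the events $B_k=\{Z_k<-\delta_k|I|\}$.

For $k\le\kappa$, we have $\delta_k^22^kw\ge cA(2^{k/2}+2^{2k-\kappa})$ and $2^{2k-\kappa}=\gamma s_k$. Apply Cauchy–Schwarz conditionally on $\mathcal F_{t-s_k}$, using (10) and Lemma 4.2. Taking expectations gives

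$$
\frac{\mathrm E\{x(I,t)^-;B_k\}}{|I|}\le C2^{k/2}e^{-cA(2^{k/2}+\gamma s_k)}\,m(t-s_k).
$$

For $k=\kappa+1$, Lemma 3 gives $\mathrm E(x(I,t)^-)^2\le C|I|$, while (10) gives $\Pr\{B_{\kappa+1}\}\le N^{-cA}$.

The constants so far do not depend on $A$. We may therefore fix $A$ so that

$$
\frac{\mathrm Ex(I,t)^-}{|I|}\le\sum_{k=0}^\kappa \epsilon_k\,e^{-\gamma s_k}m(t-s_k)+N^{-20},\qquad \epsilon_k\ge0,\quad \sum_k\epsilon_k\le\frac1{10}.
$$

Next choose $s'=A'w^2$, with the integer constant $A'$ so large that the coefficient $Cw/b(s')$ in Lemma 4.3 is at most $1/10$. Then

$$
m(t+s')\le\frac{m(t)}{10}+\sum_{k=0}^\kappa \epsilon_k\,e^{-\gamma s_k}m(t-s_k)+N^{-20}. \tag{11}
$$

For large $N$, $\gamma s'\le1$. Put $t_1=t_0+s_\kappa+s'$. We claim that

$$
m(t)\le Ce^{-\gamma(t-t_1)}+2N^{-20}\qquad(t\ge t_0).
$$

For $t\le t_1$ this follows from Corollary 1. For larger $t$ it follows by induction from (11), because $e^{\gamma s'}/5<1$.

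Consequently, $\Pr\{T>t\}\le CN^{-19}$ once $t\ge t_1+20\gamma^{-1}\log N$. This time exceeds $t_0$ by at most $C\delta^{-4}\log^2N\le C\Phi(\delta^{-2})$. Summing the tail up to $t_0+N^3$ completes the proof. ∎

## Appendix E: Proof of the Lower Bound in Theorem 2

Put $\varepsilon=-1$ if $r\le N/2$, and $\varepsilon=1$ otherwise. Every TDM state satisfies $\varepsilon(q_i-\mu)\le\theta$ for all $i$.

### A local test

Let $t,t'\ge1$, $s=t+t'\le N^2$, and $R\ge1$. The ring contains $n=\lfloor N/(2R\sqrt s+1)\rfloor$ disjoint windows of radius $R\sqrt s$. For a window centered at $i$, let $a$ be row $i$ of $P^s$. Split it into its parts $a^{\rm in}$ inside the window and $a^{\rm out}$ outside it.

Lemma 2 gives

$$
\|a^{\rm out}\|_1\le C/R^2,\qquad\|a^{\rm out}\|_\infty\le C/(R^2\sqrt s). \tag{12}
$$

For the second bound, split $P^s$ into two halves. One half must cover a distance of $R\sqrt s/2$, which has total weight at most $C/R^2$. The other half has entries at most $C/\sqrt s$.

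Let $\varphi$ be row $i$ of $P^{t'}$, and let $\zeta=q(0)-\mu\mathbf 1$. Then

$$
\varphi\cdot(q(t)-\mu\mathbf 1)=a^{\rm in}\cdot\zeta+a^{\rm out}\cdot\zeta+\varphi\cdot(q(t)-P^tq(0)). \tag{13}
$$

If $\varepsilon$ times (13) exceeds $\theta$ for some window, then $T>t$. We estimate the three terms from right to left.

Given $q(0)$, the last term is centered and has variance at most $C/\sqrt{t'}$. This remains true when the window is selected as a function of $q(0)$.

For the middle term, (12) and Lemma 6 give

$$
\Pr\{|a^{\rm out}\cdot\zeta|>h\text{ for some window}\}\le Cn\,e^{-cR^2\sqrt s\,h^2/\mu^2}\qquad(0<h\le\mu). \tag{14}
$$

For the first term, suppose that $\Pr\{\varepsilon a^{\rm in}\cdot(G-\mu\mathbf 1)\ge h\}\ge p$ in every window. Under $G$ the windows are independent, and the event that all of them fail is monotone. By Lemma 6,

$$
\Pr\{\varepsilon a^{\rm in}\cdot\zeta<h\text{ for every window}\}\le3e^{-np}. \tag{15}
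$$

We bound $p$ by changing the means of the geometric variables. Suppose the new law gives the event probability $p'$ and has relative entropy $H$ with respect to the old law. The standard entropy inequality gives

$$
p\ge\exp\{-(H+\log2)/p'\}. \tag{16}
$$

As a function of its new mean $\mu'$, the entropy of one coordinate vanishes at $\mu$ together with its first derivative. Its second derivative is $1/(\mu'(\mu'-1))$.

### The case $z=O(N)$

For small constants $c_0,c_1$, set

$$
z'=\min\{z,c_0N\},\qquad\theta'=\mu/\sqrt{z'}>\theta,\qquad\Lambda=\log(N/z'),\qquad t=t'=\lceil(c_1z'\Lambda)^2\rceil .
$$

We will choose $c_0$ last, so that $c_1\Lambda$ is as large as needed and $s\le N^2$. Note that $\sqrt s\,\theta'^2/\mu^2=\Theta(c_1\Lambda)$ and $ce^\Lambda/(Rc_1\Lambda)\le n\le e^\Lambda$.

Change every mean in a window to $\mu'=\mu+2\varepsilon\theta'$. We have $\mu'\le3\mu$, and we claim that $\mu'-1\ge\mu/8$. This is clear if $\varepsilon=1$ or $z'=c_0N$. In the remaining case, $\mu'-1=\ell-1-\theta-2/N$, where $\ell\ge2$ and $\theta\le1/2$, and the claim follows. Hence $H\le CRc_1\Lambda$.

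Take $R$ large enough that $\|a^{\rm in}\|_1\ge7/8$. Under the new law, $\varepsilon a^{\rm in}\cdot(G-\mu\mathbf 1)$ has mean at least $7\theta'/4$ and variance at most $C\theta'^2/(c_1\Lambda)$. It is therefore at least $3\theta'/2$ with probability $p'\ge1/2$.

We fix the constants in the following order.

1. Put $c_1=c'/R$, with $c'$ so small that (16) gives $p\ge e^{-\Lambda/2}/4$.
2. Take $R$ so large that (14), with $h=\theta'/4$, is at most $Ce^{-\Lambda}$.
3. Take $c_0$ so small that the preceding estimates apply and the three failure probabilities below sum to at most $1/2$.

By (15), some window has $\varepsilon a^{\rm in}\cdot\zeta\ge3\theta'/2$, except with probability $3e^{-np}$. Select the first such window. Its middle term in (13) is at most $\theta'/4$ in absolute value, except with probability $Ce^{-\Lambda}$. The same holds for its last term, except with probability $C/(c_1\Lambda)$.

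Outside these events, $\varepsilon$ times (13) is at least $\theta'>\theta$. Thus $\Pr\{T>t\}\ge1/2$, where $t\ge c\Phi(\min\{z,N\})$. This proves the lower bound whenever $z/N$ is at most a fixed constant.

### The case of large $z/N$

We follow a slowly decaying mode. Let

$$
g(\omega)=\mathrm E\omega^X=\frac\rho\omega+\frac{(1-\rho)^2}{1-\rho\omega},\qquad\text{so that}\qquad \log g(e^{\mathrm i\xi})=-\tfrac12D\xi^2+O(|\xi|^3).
$$

For large $N$, the map $\xi\mapsto2\pi/N+(\mathrm i/N)\log g(e^{\mathrm i\xi})$ is a contraction of the disc $|\xi-2\pi/N|\le N^{-2}$. Its fixed point gives $\omega=e^{\mathrm i\xi}$ with

$$
\omega^Ng(\omega)=1,\qquad \omega^N=1+2\pi^2D/N^2+O(N^{-3}).
$$

Put $\chi=(1-\rho)\omega^N/(1-\rho\omega)$. Substitution in (1) shows that

$$
\chi\omega^{n+1}q_{n+1}+\sum_{k=n+2}^{n+N}\omega^kq_k,
$$

evaluated after interaction $n$, is a martingale. Define $\psi=(\chi\omega,\omega^2,\dots,\omega^N)$ and $Z(t)=\sum_j\psi_jq_j(t)$. Then

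$$
\mathrm E\{Z(t+s)\mid\mathcal F_t\}=\omega^{-Ns}Z(t).
$$

We have $1/2\le|\psi_j|\le2$. Since $P\mathbf 1=\mathbf 1$ and $\omega^N\neq1$, we also have $\sum_j\psi_j=0$. It follows that $|Z|\le2d$ in every TDM state.

Put $B=\mu\sqrt N$ and $K=B/(d+1)=\sqrt{z/N}$. The initial differences are exchangeable, have a fixed sum, and have variance $\mu(\mu-1)(N-1)/(N+1)$. Hence $\mathrm E|Z(0)|^2\ge cB^2$. Lemma 6, applied to the positive and negative parts of $\mathrm{Re}\,\psi$ and $\mathrm{Im}\,\psi$, gives $\mathrm E|Z(0)|^4\le CB^4$. By Hölder's inequality, $\mathrm E|Z(0)|\ge cB$.

Jensen's inequality now gives $\mathrm E|Z(N^2)|\ge cB$, and Lemma 3 gives $\mathrm E|Z(N^2)|^2\le CB^2$. By the Paley–Zygmund inequality, there is a constant $c_2>0$ with

$$
\Pr\{|Z(N^2)|\ge c_2B\}\ge c_2. \tag{17}
$$

It remains to bound the later dither. Let $x$ be a trajectory in (2) whose sum is $d$. For a fixed arc, Lemma 6 gives $\mathrm E|x(I,0)|\le\theta|I|+C\mu\sqrt{|I|}$. By Lemma 2 and Cauchy–Schwarz, $\mathrm E\sqrt{|I_i(N^2)|}\le C/\sqrt N$. Lemma 1 therefore yields

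$$
\mathrm E\|x(N^2)\|_1\le d+CB\le CB .
$$

The variance bound in Lemma 3 then gives, for every $s$,

$$
\mathrm E\big|Z(N^2+s)-\omega^{-Ns}Z(N^2)\big|^2\le CB. \tag{18}
$$

Choose $s=\lfloor cN^2\log K\rfloor$ so that $|\omega|^{-Ns}\ge K^{-1/4}$. By (17), (18) and $B\ge K$, with probability at least $c_2-CK^{-1/2}$,

$$
|Z(N^2+s)|\ge\tfrac12c_2BK^{-1/4}=\tfrac12c_2K^{3/4}(d+1).
$$

When $K$ exceeds a sufficiently large constant, the right side exceeds $2d$ and the probability is at least $c_2/2$. Thus $\mathrm ET\ge cN^2\log K\ge c\Phi(z)$. ∎

## Appendix F: Proof of Theorem 3

In this appendix, write $z=(L/d)^2=\mu^2/\theta^2$ and $\Lambda=\log(N/z)\to\infty$. Then $t_*=z^2\Lambda^2/(\pi D)$, $t_*\to\infty$, and $t_*/N^2\to0$. Put $v(s)=(4\pi Ds)^{-1/2}$, so that

$$
\frac{\theta^2}{2\mu^2v(s)}=\Lambda\sqrt{s/t_*}. \tag{19}
$$

Fix a sufficiently small $\eta>0$.

*Upper bound.* Take $s=\lceil(1+8\eta)t_*\rceil$ and $s'=\lceil\eta t_*\rceil$. Put $y=P^s(q(0)-\mu\mathbf 1)$ and $\lambda=(1-\eta)\theta/(\mu^2v(s))$. Since $\lambda\mu P^s_{ij}\le C\theta/\mu\to0$, Lemma 6, (5) and Lemma 2.3 give

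$$
\mathrm Ee^{\pm\lambda y_j}\le3\exp\{(1+o(1))\lambda^2\mu^2v(s)/2\}.
$$

By (6) and (19),

$$
\Pr\{\|P^{s'}y\|_\infty>(1-\eta)\theta\}\le\frac{CN}{\sqrt{s'}}\exp\big\{-(1-o(1))(1-\eta)^2\sqrt{1+8\eta}\,\Lambda\big\}.
$$

This tends to zero, because $N/\sqrt{s'}=o(e^\Lambda)$ and $(1-\eta)^2\sqrt{1+8\eta}>1$.

Outside this event, Theorem 1 applies conditionally on $q(0)$, with $t_0=s+s'$ and $\delta=\eta\theta$. Its restriction on $\delta$ holds because $\theta\ge\mu/\sqrt N$. The expected lag is at most $C\Phi(z/(\eta\mu)^2)$, which is $o(t_*)$ since $\mu\to\infty$. Hence $\Pr\{T\le(1+10\eta)t_*\}\to1$.

*Lower bound.* Use the local test of Appendix E with

$$
s=\lfloor(1-16\eta)t_*\rfloor,\qquad t'=\lfloor\eta t_*\rfloor,\qquad t=s-t'.
$$

Fix $R=R(\eta)$ so large that $\|a^{\rm in}\|^2\ge(1-\eta)v(s)$ for large $N$, and that (14) tends to zero for $h=\eta\theta/2$. This is possible by (12), Lemma 2.3 and (19).

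Change the mean of $G_j$ to

$$
\mu+\varepsilon(1+3\eta)\,\theta\,a_j^{\rm in}/\|a^{\rm in}\|^2 .
$$

The changes are $O(\theta)=o(\mu)$. Under the new law, $\varepsilon a^{\rm in}\cdot(G-\mu\mathbf 1)$ has mean $(1+3\eta)\theta$ and variance $O(\theta^2/\Lambda)$. It is thus at least $(1+2\eta)\theta$ with probability $p'\to1$. By (19), the relative entropy satisfies

$$
H\le(1+o(1))\frac{(1+3\eta)^2\sqrt{1-16\eta}}{1-\eta}\,\Lambda\le(1-\eta/2)\Lambda .
$$

Since $n\ge ce^\Lambda/(R\Lambda)$, (16) gives $np\to\infty$. By (15), with probability tending to one, some window has $\varepsilon a^{\rm in}\cdot\zeta\ge(1+2\eta)\theta$.

Select the first such window. The last term of (13) has conditional variance at most $C/\sqrt{t'}=o(\theta^2)$. Together with (14), this shows that each of the last two terms of (13) is at most $\eta\theta/2$ in absolute value, with probability tending to one. Then $\varepsilon$ times (13) exceeds $\theta$, so $\Pr\{T>(1-18\eta)t_*\}\to1$. Since $\eta$ can be arbitrarily small, the theorem follows. ∎
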